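\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Mutation Threshold for Oscillations in Rock-Paper-Scissors Games on Odd Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much mutation is needed to stop the oscillations of a Rock-Paper-Scissors game with an odd number $n$ of species arranged in a ring. Mutations are additive, contests between non-neighbors are decided by a fair coin, and $\epsilon$ measures the departure from a zero-sum game. We prove that every mutation pattern has stable limit cycles arbitrarily close to the zero-sum, zero-mutation limit. For large $n$, they occur at total mutation rate $\rho\epsilon$ for every $\rho<(1-3/\ln n)\,n/8$ outside a discrete set, once $\epsilon$ is small enough. This lower bound is asymptotically sharp, because under global mutation all trajectories converge when $\rho>n/8$. The Hopf line of global mutation lies at $\rho<1/2$, so linear stability underestimates the threshold by a factor of about $n/4$. The cycles are solitary waves of the Volterra lattice.
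\end{abstract}

\maketitle

\section{Introduction}

Rock-Paper-Scissors is the simplest game in which every strategy can be beaten. It serves as a model of cyclic dominance among bacterial strains~\cite{kerr} and lizard mating types~\cite{sinervo}. Its replicator equations have equilibria, neutral cycles and heteroclinic cycles, but no limit cycles~\cite{hs}.

Mutation changes this. Mobilia~\cite{mobilia} found a supercritical Hopf bifurcation when all species mutate into one another at a rate $\mu$. Toupo and Strogatz~\cite{ts} then examined other patterns. For those that preserve equal coexistence, they obtained a law that depends only on the number $M$ of mutation pathways: the Hopf line is
\begin{equation}
\mu M=\epsilon/3, \label{count}
\end{equation}
where $\epsilon$ is the distance from a zero-sum game. Following related work on the Prisoner's Dilemma~\cite{trs}, they also conjectured that every pattern has stable limit cycles arbitrarily close to $(\epsilon,\mu)=(0,0)$.

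In this paper we ask how far these two statements extend when the triangle of species is replaced by an odd ring. The conjecture holds for every such ring, the triangle included. The Hopf line, however, ceases to be the boundary of the oscillatory region. Under global mutation it stays below $\mu M=\epsilon/2$ for all $n$. Yet for large $n$ and small $\epsilon$, no pattern can remove the stable cycles with a total rate appreciably below $n\epsilon/8$, and global mutation does remove them above that rate.

Other extensions of this model treat multiplicative mutation~\cite{chak} and May-Leonard competition~\cite{jms}, both with three species. For more species, Pais, Caicedo-N\'u\~nez and Leonard~\cite{pais} proved Hopf bifurcations for circulant payoffs with multiplicative mutation. Recent studies of rings concern heteroclinic cycles~\cite{murdie} and waves in physical space~\cite{vg}. We know of no earlier lower bound on the threshold that covers all mutation patterns.

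Our method comes from soliton theory. The zero-sum ring is the integrable Volterra lattice~\cite{kvm,manakov}, whose elliptic waves and eigenfunctions are classical~\cite{toda,bght}. The use of squared eigenfunctions to decide which waves survive a weak dissipation is known for perturbed Korteweg-de Vries equations~\cite{emr,jnrz}; see Refs.~\cite{herman,mev} for perturbed Toda lattices. What is new here is a stability estimate that is uniform in the number of species, the mode and the mutation pathway. We derive all the formulas that we use.

\section{Rock-Paper-Scissors game on a ring}

Label the species by $j\in\mathbb Z_n$, with $n\ge3$ odd. As in Ref.~\cite{ts}, the winner of a contest gets $1$, the loser gets $-(1+\epsilon)$, and a species gets $0$ against itself. Species $j$ beats $j-1$. Between non-neighbors a fair coin picks the winner. Table~\ref{pay} lists the expected payoffs. For $n=3$ this is exactly the game of Ref.~\cite{ts}.

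\begin{table}[h]
\caption{\label{pay}Expected payoff of species $j$.}
\begin{ruledtabular}
\begin{tabular}{lcccc}
Opponent & $j-1$ & $j$ & $j+1$ & any other\\
\colrule
Payoff & $1$ & $0$ & $-(1+\epsilon)$ & $-\epsilon/2$
\end{tabular}
\end{ruledtabular}
\end{table}

A \emph{mutation pattern} is a family of weights $m_{kj}\ge0$, $k\ne j$, with $M=\sum m_{kj}>0$. Species $k$ mutates into $j$ at rate $\mu m_{kj}$. If the weights are $0$ or $1$, then $M$ counts the pathways. Put $(Sx)_j=x_{j-1}-x_{j+1}$. The replicator-mutator equations on the simplex are
\begin{align}
\dot x_j={}&\Big(1+\frac\epsilon2\Big)x_j(Sx)_j+\frac\epsilon2\,x_j\big(x_j-|x|^2\big)\nonumber\\
&+\mu\sum_k(m_{kj}x_k-m_{jk}x_j). \label{rm}
\end{align}
We take $\epsilon>0$ and approach the origin of parameter space along rays of fixed slope
\[
\rho=\mu M/\epsilon .
\]

\begin{theorem}\label{main}
For each odd $n\ge3$ there is a number $\rho_n>0$, with
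\[
\rho_n\ge\frac n8\Big(1-\frac3{\ln n}\Big)\quad\text{for all large }n,
\]
that has the following property. For every mutation pattern there is a set $\mathcal E\subset(0,\rho_n)$, accumulating at most at $0$, such that if $\rho\in(0,\rho_n)\setminus\mathcal E$, then Eq.~\eqref{rm} has a hyperbolic stable limit cycle for all sufficiently small $\epsilon>0$. The cycle lies in the interior of the simplex, and along it each species in turn exceeds frequency $0.49$.
\end{theorem}

How small $\epsilon$ must be may depend on $n$, $\rho$ and the pattern.

\begin{theorem}\label{upper}
Under global mutation ($m_{kj}=1$ for all $k\neq j$) and for every $\epsilon>0$, the uniform state is linearly stable if $\rho>\rho_h:=(n-1)/(2n)$ and unstable if $\rho<\rho_h$. It attracts every trajectory if $\rho>n/8$. This remains true when $S$ is any antisymmetric matrix with zero row sums.
\end{theorem}

Let $\rho_c$ be the supremum of the slopes on which a given pattern has stable limit cycles for all small $\epsilon$. For large odd $n$ the two theorems give
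\begin{equation}
\frac n8\Big(1-\frac3{\ln n}\Big)\le\inf_{\text{patterns}}\rho_c\le\frac n8 . \label{sharp}
\end{equation}
Moreover, global mutation is bistable for small $\epsilon$ on every slope in $(\rho_h,\rho_n)\setminus\mathcal E$. For $n=3$, $\rho_h=1/3$ reproduces Eq.~\eqref{count}.

The constant $1/8$ has a heuristic explanation. Suppose one species holds a share $p$ and the rest is spread thinly. The term in $\epsilon/2$ gives the leader a growth rate $(\epsilon/2)p(1-p)$. The lead travels around the ring, so the leader loses by mutation at the mean rate $\mu M/n$, however the pathways are placed. A balance is possible up to $\rho=n/8$.

\section{Global mutations}

We first prove Theorem~\ref{upper}. The mutation term is $\mu(1-nx_j)$, and $M=n(n-1)$. At the uniform state, the Jacobian on the plane $\sum\xi_j=0$ is an antisymmetric matrix plus $\epsilon/(2n)-n\mu$ times the identity. This gives $\rho_h$.

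The global statement needs the inequality
\begin{equation}
\sum_j\frac1{x_j}-n^2\ge4(n-1)\big(n|x|^2-1\big), \label{ineq}
\end{equation}
which is of a type known from the equal-variable method~\cite{cirtoaje}. To prove it, minimize $\sum f(x_j)$ over the open simplex, where $f(t)=1/t-4n(n-1)t^2$. A minimum exists, and there all the $f'(x_j)$ agree. Since $f'$ is strictly concave, the $x_j$ take at most two values. If there are two, then $f''<0$ at the larger, which therefore occurs only once. So it suffices to check points with one coordinate $p$ and the others $(1-p)/(n-1)$. Now
\[
\sum_j\frac1{x_j}-n^2=\sum_{j<k}\frac{(x_j-x_k)^2}{x_jx_k},
\]
while $n|x|^2-1=\sum_{j<k}(x_j-x_k)^2$. Each nonzero term has $x_jx_k=p(1-p)/(n-1)\le1/(4(n-1))$, and Eq.~\eqref{ineq} follows.

Every trajectory enters the interior at once. There the usual Lyapunov function~\cite{hs} $V=\sum\ln x_j$ satisfies
\begin{align*}
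\dot V&=\mu\Big(\sum_j\frac1{x_j}-n^2\Big)-\frac\epsilon2\big(n|x|^2-1\big)\\
&\ge\Big(4(n-1)\mu-\frac\epsilon2\Big)\big(n|x|^2-1\big).
\end{align*}
If $\rho>n/8$, this is positive away from the uniform state. The sets $\{V\ge\text{const}\}$ are compact, so all trajectories converge to that state. Theorem~\ref{upper} is proved.

\section{No mutations}

When $\epsilon=\mu=0$, Eq.~\eqref{rm} is the Volterra lattice $\dot X_j=X_j(SX)_j$. We study it on the whole positive orthant, where it conserves $N=\sum X_j$ and $V=\sum\ln X_j$.

\subsection{The traveling wave}

Fix $\kappa>0$, and set $L=n\kappa$, $z=e^{-\kappa}$ and $\sigma(s)=1/(1+e^{-s})$. Define
\[
\theta(s)=\cosh\frac s2\,\prod_{q\ge1}(1+e^{s-qL})(1+e^{-s-qL}).
\]
This function is even, has simple zeros at $i\pi+L\mathbb Z+2\pi i\mathbb Z$, and obeys
\[
\theta(s+2\pi i)=-\theta(s),\qquad\theta(s+L)=e^{s+L/2}\theta(s).
\]
Let $\theta_1(s)=-i\theta(s+i\pi)$, which is real and odd. Let $Z=\theta'/\theta$ and $Z_1=\theta_1'/\theta_1$. Put
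\[
u(s)=K\,\frac{\theta(s+\kappa)\,\theta(s-2\kappa)}{\theta(s)\,\theta(s-\kappa)},\qquad K=\frac{\theta_1'(0)}{\theta_1(2\kappa)}>0 .
\]
Then $u$ is elliptic, with residues $1$ at $i\pi$ and $-1$ at $i\pi+\kappa$, and $u(\kappa-s)=u(s)$. By Liouville's theorem $u=\beta+P$, where $\beta$ is constant and
\begin{align*}
P(s)&=Z(s)-Z(s-\kappa)=\sum_{q\in\mathbb Z}P_0(s+qL),\\
P_0(s)&=\sigma(s)-\sigma(s-\kappa).
\end{align*}
Evaluating at the zero $i\pi+2\kappa$ gives $\beta=Z_1(\kappa)-Z_1(2\kappa)$. This is positive, because $Z_1$ decreases on $(0,L)$. Thus $u$ is a train of pulses of area $\kappa$ on a background $\beta$.

Logarithmic differentiation gives $u'/u=u(s+\kappa)-u(s-\kappa)$. Hence
\begin{equation}
X_j(t)=u(t-j\kappa) \label{wave}
\end{equation}
is a solution of period $L$. Its sum and product over $j$ telescope, giving
\begin{gather}
N=1+r,\qquad r:=n\beta,\nonumber\\
v(\kappa):=\sum_j\ln\frac{X_j}N=n\ln\frac KN+2\kappa . \label{v}
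\end{gather}

Integrals without limits are over one period, and $\langle\cdot\rangle$ denotes the mean. Since $P_0(1-P_0)\le\sigma'(s)+\sigma'(s-\kappa)$, we have $\int_{\mathbb R}P_0^2\ge\kappa-2$, so
\begin{equation}
\langle|X|^2\rangle=\frac1\kappa\int u^2\ge1-\frac2\kappa . \label{norm}
\end{equation}
For $d\not\equiv0\pmod n$, write $u_d(s)=u(s+d\kappa)$ and $P_d(s)=P(s+d\kappa)$, and define
\[
R_d=\langle u_d/u\rangle-1 .
\]
Jensen's inequality gives $R_d>0$. Because $u_d/u\le1+P_d/\beta$, we also have
\begin{equation}
R_d\le1/r . \label{Rd}
\end{equation}

From now until Sec.~\ref{near}, we assume
\begin{equation}
\kappa\ge\kappa_n:=\max(\kappa_0,\ln n), \label{regime}
\end{equation}
where $\kappa_0$ is a large absolute constant. The constants $c,C>0$ are absolute, and $o(1)$ tends to zero as $\kappa_0\to\infty$, uniformly in all other parameters. Note that $nz\le1$ and $L\le\kappa/z$.

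For $n\ge5$, the product formula shows that $K/z$ and $\beta/z$ are $1+O(z^2)$. They are holomorphic in $|z|<1/2$, so these expansions can be differentiated. Therefore $r\le1+o(1)$, $r=o(1)\,n$, and $v'=2-n/N+O(nz^2)$. For $n=3$ we have instead $K\sim z$, $\beta\sim2z$ and $v'=-1+o(1)$. In all cases,
\begin{equation}
v'(\kappa)<0,\qquad\frac nN\Big(1-\frac2\kappa\Big)-N\ge\frac n4 . \label{signs}
\end{equation}
Finally, let $D(s)$ be the distance from $s$ to $[0,\kappa]+L\mathbb Z$. The identity $P_0(s)=(1-z)\sigma(s)\sigma(\kappa-s)$ gives
\begin{equation}
P\asymp e^{-D},\qquad u\asymp\max(z,e^{-D}), \label{size}
\end{equation}
where $\asymp$ means equality up to absolute factors.

\subsection{Perturbations of the wave}

In the coordinates $y_j=\ln X_j$, the linearized lattice is $\dot\xi=S(X\xi)$, where $X\xi$ is the componentwise product. The multiplier $1$ has algebraic multiplicity at least three, because $dN$ and $dV$ are independent, invariant, and vanish on the eigenvector $\dot y$. We now find the other $n-3$ multipliers, assuming $n\ge5$.

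For $0\le\varphi\le\pi$, define
\begin{gather*}
G(s)=\frac{\theta(s+i\varphi)}{\theta(s)},\qquad h(s)=G(s)G(s-\kappa),\\
e^{i\alpha}=-\frac{\theta_1(\kappa+i\varphi)}{\theta_1(\kappa-i\varphi)},\qquad\nu=-2\Im Z_1(\kappa+i\varphi),\\
\zeta(s)=e^{-i\alpha}h(s+\kappa)-e^{i\alpha}h(s-\kappa).
\end{gather*}
For real $s$ we have $h(s+L)=e^{2i\varphi}h(s)$ and $h(\kappa-s)=\overline{h(s)}$. The product formula gives a branch of $\alpha$ with
\begin{equation}
\alpha=\pi+\varphi+O(z)\quad\text{in }C^1[0,\pi], \label{alpha}
\end{equation}
and $\alpha(0)=\pi$, $\alpha(\pi)=2\pi$. In particular $|\sin\alpha|\le C\sin\varphi$. It also gives
\begin{equation}
\nu=\sum_{q\in\mathbb Z}\frac{\sin\varphi}{\cosh(\kappa+qL)-\cos\varphi}\asymp z\sin\varphi . \label{nu}
\end{equation}

The key identity, for $0<\varphi<\pi$, is
\begin{equation}
h'+i\nu h=u\zeta . \label{key}
\end{equation}
To derive it, consider $T(s)=e^{-i\alpha}u(s)h(s+\kappa)/h(s)$, that is,
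\[
T(s)=Ke^{-i\alpha}\,\frac{\theta(s-2\kappa)\,\theta(s+\kappa+i\varphi)}{\theta(s)\,\theta(s-\kappa+i\varphi)} .
\]
This is elliptic with two simple poles. By the choice of $\alpha$, its residue at $i\pi$ is $-1$. It vanishes at $i\pi+2\kappa$, so
\[
T(s)=Z(s-\kappa+i\varphi)-Z(s)+Z_1(2\kappa)-Z_1(\kappa+i\varphi).
\]
For real $s$, it follows that $u\zeta/h=T(s)-\overline{T(\kappa-s)}=h'/h+i\nu$, as claimed.

Now set
\begin{equation}
\eta_j(t)=e^{i(\nu t+\alpha j)}h(t-j\kappa),\qquad\xi=S\eta . \label{mode}
\end{equation}
This is $n$-periodic in $j$ when $n\alpha-2\varphi\in2\pi\mathbb Z$. By Eq.~\eqref{alpha}, $n\alpha-2\varphi$ increases with positive derivative from $n\pi$ to $(2n-2)\pi$. So there are exactly $(n-3)/2$ admissible values $\varphi_l\in(0,\pi)$, each analytic in $\kappa$. For these, $\xi_j=e^{i(\nu t+\alpha j)}\zeta(t-j\kappa)$, and Eq.~\eqref{key} says $\dot\eta=X\xi$. Hence $\xi$ solves the linearized lattice, with multiplier $\lambda_l=e^{i(\nu L+2\varphi_l)}$.

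We need some sign information. Let
\[
g(s)=\frac{\cosh s+\cos\varphi}{\cosh s+1}=1-2(1-\cos\varphi)\sigma'(s).
\]
Then $|G(s)|^2=\prod_qg(s+qL)\le1$, and
\begin{align*}
\Im(\bar GG')&=|G|^2\Im Z(s+i\varphi)\\
&=\sin\varphi\sum_q\sigma'(s+qL)\prod_{q'\ne q}g(s+q'L).
\end{align*}
Together with Eq.~\eqref{size}, these formulas imply
\begin{equation}
\begin{gathered}
0\le1-|h|^2\le Cu,\\
\Im(\bar hh')>0,\qquad\int\Im(\bar hh')\le2\sin\varphi .
\end{gathered}\label{hb}
\end{equation}
By Eq.~\eqref{key}, $u\Im(\bar h\zeta)=\Im(\bar hh')+\nu|h|^2>0$. Therefore
\begin{equation}
W:=\Im(\bar\eta\cdot\xi)>0, \label{W}
\end{equation}
and in particular $\xi\neq0$.

Call $\kappa$ \emph{nonresonant} if the $n-3$ numbers $\lambda_l,\bar\lambda_l$ are distinct and different from $1$. As $\kappa\to\infty$ with $n$ fixed, $\nu L\to0$ and $\varphi_l\to(2l-1)\pi/(n-2)$. Since $n$ is odd, these $n-3$ numbers then tend to the distinct $(n-2)$th roots of unity other than $1$. By analyticity, all but finitely many $\kappa\ge\kappa_n$ are nonresonant. For $n=3$ we regard every $\kappa$ as nonresonant.

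For nonresonant $\kappa$ we have thus found all the multipliers. Also, $X\cdot\xi=dN(\xi)$ is constant in time, so it vanishes because $\lambda_l\ne1$. Then $\sum\eta_j$ is constant, and for the same reason
\begin{equation}
\textstyle\sum_j\eta_j=0 . \label{mean}
\end{equation}

\section{Arbitrary mutations}

Put $p_{kj}=m_{kj}/M$ and $\delta=\epsilon/(2+\epsilon)$. After scaling $X=Nx$ and rescaling time by a positive constant, Eq.~\eqref{rm} becomes
\begin{align}
\dot y&=SX+\delta F,\label{pert}\\
F_j&=X_j-\frac{|X|^2}N+2\rho N\sum_k\Big(p_{kj}\frac{X_k}{X_j}-p_{jk}\Big).\nonumber
\end{align}
We read $N$ as the function $\sum X_j$. It is conserved, and each of its level sets carries a copy of the original system.

\subsection{Persistence of the wave}

Let $R=\sum p_{kj}R_{j-k}$. Along the wave~\eqref{wave},
\begin{equation}
\Big\langle\sum_jF_j\Big\rangle=2NR\,(\rho-\Psi),\quad
\Psi(\kappa):=\frac{n\langle|X|^2\rangle/N^2-1}{2R}. \label{psi}
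\end{equation}
The function $\Psi$ is analytic for all $\kappa>0$.

\begin{lemma}\label{persist}
Suppose that $\Psi(\kappa)=\rho$, that $\Psi'(\kappa)v'(\kappa)\ne0$, and that the multiplier $1$ of the wave has algebraic multiplicity exactly three. Then for small $\delta>0$, Eq.~\eqref{pert} has a periodic orbit on the same level of $N$ that tends to the wave as $\delta\to0$. Its return map on that level has exactly one eigenvalue near $1$, and this eigenvalue is less than $1$ if $\Psi'v'>0$.
\end{lemma}

\emph{Proof.} Take a section inside the level set. At $\delta=0$ the return map preserves $V$. The neighboring waves, rescaled to this level, give a curve of fixed points, which $V$ parametrizes because $v'\ne0$. Choose coordinates $(V,w)$ in which the curve is $w=0$. The derivative of the unperturbed map is then block diagonal, and its $w$-block does not have eigenvalue $1$. So the $w$-component of the fixed point equation has a solution $w(V,\delta)=O(\delta)$.

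Since $\dot V=\delta\sum F_j$, the remaining equation is $\delta\mathcal M(V)+O(\delta^2)=0$, where $\mathcal M$ is a positive smooth multiple of $\rho-\Psi$. The zero of $\mathcal M$ is simple, so it persists. The off-diagonal blocks of the perturbed derivative are $O(\delta)$. Hence the eigenvalue near $1$ is $1+\delta\mathcal M'+O(\delta^2)$, and $\mathcal M'$ has the sign of $-\Psi'/v'$. $\square$

\subsection{Motion of the other multipliers}

Let $\kappa$ be nonresonant, and fix a mode~\eqref{mode}. Its multiplier is simple, so it continues to a multiplier $\lambda(\delta)\ne1$ of the perturbed orbit. The Floquet solution $\xi$ also depends continuously on $\delta$, and $X\cdot\xi=0$ because $N$ is still conserved.

As $n$ is odd, the kernel of $S$ consists of the constant vectors. Let $\Omega$ be the antisymmetric matrix that inverts $S$ on zero-sum vectors and annihilates constants. Put $\eta=\Omega\xi$, which agrees with Eq.~\eqref{mode} at $\delta=0$ by Eq.~\eqref{mean}. Then $W=\Im(\bar\eta\cdot\xi)$ obeys $\dot W=2\Im(\bar\eta\cdot\dot\xi)$. The term $\bar\eta\cdot S(X\xi)=-\sum X_j|\xi_j|^2$ is real. With $F_y$ the Jacobian of $F$, this leaves $\dot W=2\delta\Im(\bar\eta\cdot F_y\xi)$. Over one period $W$ is multiplied by $|\lambda|^2$, so
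\begin{equation}
|\lambda(\delta)|^2=1+\frac{2\delta\,\Gamma}W+o(\delta),\quad
\Gamma=\int\Im(\bar\eta\cdot F_y\xi)\,dt, \label{lam}
\end{equation}
where $\Gamma$ and $W$ are evaluated at $\delta=0$.

Using $dN(\xi)=0$, we find
\begin{align*}
(F_y\xi)_j={}&X_j\xi_j-\frac2N\sum_kX_k^2\xi_k\\
&+2\rho N\sum_kp_{kj}\frac{X_k}{X_j}(\xi_k-\xi_j).
\end{align*}
The middle term drops out of $\Gamma$ by Eq.~\eqref{mean}. Write $h_d(s)=e^{-i\alpha d}h(s+d\kappa)$, and define $\zeta_d$ in the same way. Then
\begin{align}
\Gamma&=nI-2\rho N\sum p_{kj}B_{j-k},\label{Gam}\\
I&=\int u\Im(\bar h\zeta),\qquad
B_d=\int\frac{u_d}u\Im\big[\bar h(\zeta-\zeta_d)\big].\nonumber
\end{align}
Here $I$ is the gain due to selection, and $B_d$ is the damping by a pathway of length $d$. Equations~\eqref{nu}, \eqref{key} and \eqref{hb} give
\begin{equation}
nI\le n(2\sin\varphi+\nu L)\le CL\sin\varphi\,\Big(\frac1\kappa+nz\Big). \label{I}
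\end{equation}

The next lemma is the heart of the proof. It says that each pathway damps each mode in proportion to its effect on the wave itself.

\begin{lemma}\label{damp}
Let $n\ge5$ be odd and assume Eq.~\eqref{regime}. For every admissible $\varphi$ and every $d\not\equiv0\pmod n$,
\[
B_d\ge c\,L\,R_d\sin\varphi .
\]
\end{lemma}

\emph{Proof.} The reflection $s\mapsto\kappa-s$ shows that $B_{-d}=B_d$ and $R_{-d}=R_d$. So assume $1\le d\le(n-1)/2$.

\emph{Step 1: reduction.} By Eq.~\eqref{key}, $u_d\zeta_d=h_d'+i\nu h_d$. Using $\Im(\bar hh')>0$ and $|h|\le1$, we obtain
\[
B_d\ge\nu\int\Big(\frac{u_d|h|^2}{u^2}-\frac1u\Big)-E_d,\quad
E_d=\int\frac{\Im(\bar hh_d')}u .
\]
By Eq.~\eqref{hb}, the integral multiplying $\nu$ is at least
\[
\int\frac{P_d}{u^2}-\int\frac P{u^2}-C\int\frac{u_d}u .
\]
Equation~\eqref{size} gives $\int P/u\le C\kappa$, and hence $\int P/u^2\le C\kappa/z$. Also $\int u_d/u\le L+\kappa/\beta\le C\kappa/z$. Therefore
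\begin{equation}
B_d\ge\sin\varphi\,\Big(cz\int\frac{P_d}{u^2}-C\kappa\Big)-E_d . \label{B}
\end{equation}

\emph{Step 2: a bound on $E_d$.} We claim that
\begin{equation}
|E_d|\le Cz^{-1}\sin\varphi . \label{E}
\end{equation}
The factor $\sin\varphi$ is needed because admissible angles come close to $0$ and $\pi$. To obtain it, we let $\varphi$ range over all of $[0,\pi]$.

For $|s|\le L/2$,
\begin{equation}
G(s)=\Big(\cos\frac\varphi2+i\sin\frac\varphi2\tanh\frac s2\Big)\big(1+O(e^{|s|-L})\big), \label{G}
\end{equation}
and the error can be differentiated in $s$ and $\varphi$. Let $\ell(s)\ge D(s)$ be the distance from $s$ to $\{0,\kappa\}+L\mathbb Z$. Since $G(s+L)=e^{i\varphi}G(s)$, for $|s|\le L$ we get
\[
|\partial_\varphi h|\le C,\qquad|h'|+|\partial_\varphi h'|+|u'|\le Ce^{-\ell}.
\]
At $\varphi=0$ and $\varphi=\pi$ the function $h$ is real. So the mean value theorem gives, for $|s|,|s'|\le L$,
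\begin{equation}
\big|\Im\big(\overline{h(s)}\,h'(s')\big)\big|\le Ce^{-\ell(s')}\sin\varphi . \label{real}
\end{equation}

Put $f=\bar h/u$ and $s_0=\kappa/2-d\kappa$. Then $E_d=\Im(e^{-i\alpha d}J)$, where
\[
J=\int_{|s-s_0|\le L/2}f(s)\,h'(s+d\kappa)\,ds .
\]
The bounds above give $|J|\le C/z$ and $|\Im J|\le Cz^{-1}\sin\varphi$. To improve the first of these, compare $f(s)$ with $f(s_0)$.
\begin{itemize}
\item The integral of $h'$ over a period has modulus at most $|e^{2i\varphi}-1|=2\sin\varphi$.
\item On $|s-s_0|\le d\kappa/2$ we have $D(s)\ge(d-1)\kappa/2$. Since $|f'|\le Cz^{-2}e^{-D}$, it follows that $|f(s)-f(s_0)|\le Cz^{(d-5)/2}$ there.
\item On the rest of the interval, $|f|\le C/z$, and $|h'(s+d\kappa)|$ has integral at most $Cz^{(d-1)/2}$.
\end{itemize}
Thus $|J|\le Cz^{-1}(\sin\varphi+z^{(d-3)/2})$. Using this for $d\ge3$ and $|J|\le C/z$ for $d\le2$, we get $|J|\le Cz^{-1}(\sin\varphi+1/d)$. Now
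\[
|E_d|\le|\Im J|+|\sin\alpha d|\,|J|,
\]
and $|\sin\alpha d|\le\min(1,Cd\sin\varphi)$. This proves Eq.~\eqref{E}.

\emph{Step 3: pathways with $d\ge2$.} On $[-d\kappa,-(d-1)\kappa]$ we have $P_d\ge c$ and $D\ge\kappa$, so $u\le Cz$. Hence $\int P_d/u^2\ge c\kappa/z^2$. For large $\kappa_0$, Eqs.~\eqref{B} and \eqref{E} give $B_d\ge c\kappa z^{-1}\sin\varphi$. By Eq.~\eqref{Rd}, $LR_d\le C\kappa/z$, and the lemma follows in this case.

\emph{Step 4: pathways with $d=1$.} Here the factor $\kappa$ is missing, and we need the sign of $E_1$. We have
\[
\frac{zE_1}{\sin\varphi}=\int\frac{\Im\big(e^{-i\alpha}\,\overline{h(\tau-\kappa)}\,h'(\tau)\big)}{\sin\varphi}\,\frac z{u(\tau-\kappa)}\,d\tau,
\]
taken over $|\tau-\kappa/2|\le L/2$. The first factor is at most $Ce^{-\ell(\tau)}$ in modulus, by Eq.~\eqref{real} and $|\sin\alpha|\le C\sin\varphi$. The second is bounded, and is $O(z^{1/2})$ for $|\tau-\kappa|\le\kappa/2$. So the range $\tau\ge\kappa/2$ contributes $O(z^{1/2})$. On the remaining range the integrand is dominated by $Ce^{-|\tau|}$.

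For bounded $\tau$, Eqs.~\eqref{alpha} and \eqref{G} give the following limits as $\kappa\to\infty$, in $C^1$ with respect to $\varphi$ and uniformly in $n$:
\begin{gather*}
e^{-i\alpha}\to-e^{-i\varphi},\qquad\overline{h(\tau-\kappa)}\to e^{i\varphi},\\
h'(\tau)\to2i\sin(\varphi/2)\,e^{-i\varphi/2}\sigma'(\tau).
\end{gather*}
The numerator of the first factor therefore tends to $-\sigma'(\tau)\sin\varphi$ in $C^1$. It vanishes at $\varphi=0$ and $\pi$, so the quotient tends to $-\sigma'(\tau)$ uniformly in $\varphi$. The second factor tends to $1-\sigma(\tau)$. Hence $zE_1/\sin\varphi=-\frac12+o(1)$, and $E_1<0$.

The interval $[-\kappa,1-\kappa]$ alone gives $\int P_1/u^2\ge c/z^2$. So Eq.~\eqref{B} yields $B_1\ge cz^{-1}\sin\varphi$. Finally, $LR_1\le\int P_1/u$. This integrand is at most $Ce^{-s}$ on $[-\kappa,0]$, and at most $Cz^{-1}e^{-D(s+\kappa)}$ on the rest of a period. Thus $LR_1\le C/z$, which completes the proof. $\square$

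\subsection{Proof of Theorem~\ref{main}}

Define
\[
\rho_n=\frac r2\Big[\frac n{N^2}\Big(1-\frac2\kappa\Big)-1\Big]\quad\text{at }\kappa=\kappa_n .
\]
This number does not depend on the pattern, and it is positive by Eq.~\eqref{signs}. For large $n$ we have $\kappa_n=\ln n$ and $r=1+O(n^{-2})$. Then $\rho_n=(n/8)(1-2/\ln n)+O(1)$, which gives the stated bound.

Fix a pattern. By Eqs.~\eqref{norm} and \eqref{Rd}, $\Psi(\kappa_n)\ge\rho_n$. On the other hand, $\Psi\to0$ as $\kappa\to\infty$. Indeed, its numerator is less than $n$. Meanwhile every $R_d$ tends to infinity, because $u_d/u\ge cz^{-1/4}$ whenever $s+d\kappa\in[\kappa/4,3\kappa/4]$.

Let $\mathcal E$ consist of the values in $(0,\rho_n)$ that $\Psi$ takes at its critical points in $[\kappa_n,\infty)$ and at the resonant $\kappa$. Since $\Psi$ is analytic, nonconstant and tends to zero, $\mathcal E$ can accumulate only at $0$.

Given $\rho\in(0,\rho_n)\setminus\mathcal E$, let $\kappa>\kappa_n$ be the largest solution of $\Psi(\kappa)=\rho$. It is nonresonant, and $\Psi'(\kappa)<0$. Also $v'(\kappa)<0$. By Lemma~\ref{persist} the wave persists, and its multiplier near $1$ moves inside the unit circle. For $n=3$ there are no other multipliers to check.

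For $n\ge5$, the relation $\Psi=\rho$ and Eqs.~\eqref{norm} and \eqref{signs} give
\[
2\rho NR=\frac nN\langle|X|^2\rangle-N\ge\frac n4 .
\]
Inserting this, Eq.~\eqref{I} and Lemma~\ref{damp} into Eq.~\eqref{Gam}, we obtain
\[
\Gamma\le nL\sin\varphi\,\Big[C\Big(\frac1{n\kappa}+z\Big)-\frac c4\Big]<0
\]
for every mode, provided $\kappa_0$ is large. By Eqs.~\eqref{W} and \eqref{lam}, the remaining $n-3$ multipliers also move inside the unit circle. The orbit is therefore a hyperbolic stable limit cycle.

On the wave each frequency reaches at least $P_0(\kappa/2)/N=\tanh(\kappa/4)/N\ge\frac12-o(1)$. This exceeds $0.49$ for large $\kappa_0$, and it still does for small $\delta$. Theorem~\ref{main} is proved.

\section{Global mutations near the Hopf line}\label{near}

The gap in Eq.~\eqref{sharp} between the threshold and the Hopf line was established for large $n$. Periodic orbits appear on the stable side of that line much earlier.

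\begin{theorem}\label{seven}
For every odd $n\ge7$ there is a slope $\rho>\rho_h$ on which Eq.~\eqref{rm} with global mutation has a nonconstant periodic orbit for all sufficiently small $\epsilon>0$.
\end{theorem}

We make no stability claim for this orbit. To construct it, let $\kappa\to0$ with $n$ fixed, and put $b=N/n$, $\omega=2\pi/n$ and $u=b(1+\chi)$. The Fourier transform of $\sigma'$ gives $\chi=\sum_{k\ge1}a_k\cos[2\pi k(s-\kappa/2)/L]$, where
\[
a_k=\frac{4\pi}{N\kappa}\,\frac{\sin(\pi k/n)}{\sinh(2\pi^2k/L)} .
\]
Since $N\ge1$, we have $\chi\to0$, and the first harmonic dominates. The first harmonic of $u'/u=u(s+\kappa)-u(s-\kappa)$ then shows that $b\kappa\to\omega/(2\sin\omega)$. Consequently $a_k=O(a_1^k)$ and
\[
\frac{a_2}{a_1^2}\to\frac1{8\sin^2(\pi/n)} .
\]
For global mutation, Eq.~\eqref{psi} reads
\[
\Psi=\rho_h\,\frac{\langle\chi^2\rangle}{\langle(1+\chi)^{-1}\rangle-1}.
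\]
The denominator equals
\[
\langle\chi^2\rangle-\frac38\,a_1^4\Big(\frac1{4\sin^2(\pi/n)}-1\Big)+o(a_1^4).
\]
So $\Psi>\rho_h$ for small $\kappa$ when $n>6$.

Global mutation respects rotations of the ring. We may therefore apply the proof of Lemma~\ref{persist} to the map that flows for a time near $\kappa$ and then relabels $j+1$ as $j$. Its fixed points lie on periodic orbits. As $\kappa\to0$, its multipliers tend to
\[
\exp\Big[i\omega\Big(k-\frac{\sin k\omega}{\sin\omega}\Big)\Big],\qquad|k|\le\frac{n-1}2 .
\]
For $k\ge2$ the phase lies in $(0,\pi)$. So for small $\kappa$ exactly three multipliers equal $1$. Both $\Psi$ and $v$ are analytic and nonconstant, so we can choose a small $\kappa$ with $\Psi'v'\ne0$. Taking $\rho=\Psi(\kappa)$ proves Theorem~\ref{seven}.

\section{Discussion}

Near the zero-sum limit, an odd ring oscillates under every mutation pattern. For large rings, the total mutation rate needed to prevent stable cycles is at least $(1-o(1))\,n\epsilon/8$, and global mutation attains this bound. As in the law of Toupo and Strogatz, the bound involves the pattern only through the number of pathways. Its origin is different, however. It describes the survival of a solitary wave far from equilibrium, which a Hopf calculation does not detect. The bistability is reminiscent of the coherence threshold in language dynamics~\cite{knn}, except that here the dominant type keeps changing.

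Several caveats apply. We have not computed $\kappa_0$, so we do not know the smallest ring with a stable cycle beyond the Hopf line. We have excluded a discrete set of slopes, and we do not claim that the cycle is unique. The bound is sharp for the best pattern, and others may oscillate at higher rates. The proof also uses the coin-toss payoff between non-neighbors, the additive form of mutation, and the oddness of $n$. An even ring has an extra conserved quantity and a line of coexistence states in the zero-sum limit, and its threshold remains open.

\begin{thebibliography}{99}
\bibitem{kerr} B. Kerr, M. A. Riley, M. W. Feldman, and B. J. M. Bohannan, Nature \textbf{418}, 171 (2002).
\bibitem{sinervo} B. Sinervo and C. M. Lively, Nature \textbf{380}, 240 (1996).
\bibitem{hs} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).
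\bibitem{mobilia} M. Mobilia, J. Theor. Biol. \textbf{264}, 1 (2010).
\bibitem{ts} D. F. P. Toupo and S. H. Strogatz, Phys. Rev. E \textbf{91}, 052907 (2015).
\bibitem{trs} D. F. P. Toupo, D. G. Rand, and S. H. Strogatz, Int. J. Bifurcation Chaos \textbf{24}, 1430035 (2014).
\bibitem{chak} S. Chakraborty, I. Agarwal, and S. Chakraborty, arXiv:2312.00791.
\bibitem{jms} G. Jaramillo, L. Mrad, and T. L. Stepien, arXiv:2210.04342.
\bibitem{pais} D. Pais, C. H. Caicedo-N\'u\~nez, and N. E. Leonard, SIAM J. Appl. Dyn. Syst. \textbf{11}, 1754 (2012).
\bibitem{murdie} T. M. Murdie, D. M. Abrams, A. Bayliss, and V. A. Volpert, arXiv:2609.28833.
\bibitem{vg} M. Visomirski and C. Griffin, arXiv:2601.06314.
\bibitem{kvm} M. Kac and P. van Moerbeke, Adv. Math. \textbf{16}, 160 (1975).
\bibitem{manakov} S. V. Manakov, Sov. Phys. JETP \textbf{40}, 269 (1975).
\bibitem{toda} M. Toda, \emph{Theory of Nonlinear Lattices}, 2nd ed. (Springer, 1989).
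\bibitem{bght} W. Bulla, F. Gesztesy, H. Holden, and G. Teschl, Mem. Amer. Math. Soc. \textbf{135}, no.~641 (1998).
\bibitem{emr} N. M. Ercolani, D. W. McLaughlin, and H. Roitner, J. Nonlinear Sci. \textbf{3}, 477 (1993).
\bibitem{jnrz} M. A. Johnson, P. Noble, L. M. Rodrigues, and K. Zumbrun, Trans. Amer. Math. Soc. \textbf{367}, 2159 (2015).
\bibitem{herman} R. L. Herman, Theor. Math. Phys. \textbf{99}, 611 (1994).
\bibitem{mev} V. A. Makarov, W. Ebeling, and M. G. Velarde, Int. J. Bifurcation Chaos \textbf{10}, 1075 (2000).
\bibitem{cirtoaje} V. C\^irtoaje, \emph{Algebraic Inequalities: Old and New Methods} (GIL, 2006).
\bibitem{knn} N. L. Komarova, P. Niyogi, and M. A. Nowak, J. Theor. Biol. \textbf{209}, 43 (2001).
\end{thebibliography}

\end{document}
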